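# Divergence and Doubling in Uncertainty Estimation with Automatic Relevance Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

When a single prior scale is tuned by empirical Bayes, the marginal likelihood of a Gaussian process can improve monotonically with the input dimension, even if the new covariates are noise. In practice one scale is often tuned for each covariate, a procedure called automatic relevance determination or sparse Bayesian learning. We determine the asymptotics of its global optimum for the linear kernel with $n$ Gaussian inputs in dimension $d$, as $c=d/n\to\infty$. For a sparse signal in noise of variance $\sigma^2$, the optimized marginal likelihood is $\big((1+o(1))\,e\,c\log c/(\pi\sigma)\big)^n$. Synthetic covariates therefore raise the evidence per observation without bound. Meanwhile the posterior variance vanishes and the test error converges to *exactly twice* the noise variance, whether the temperature is tuned or held at any fixed value. For general signals, both limits are governed by an explicit best-subset criterion. In particular, the procedure learns a flat sparse signal precisely at the information-theoretic threshold.

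## 1 Introduction

Gaussian processes (GPs) are used largely for their error bars, and their hyperparameters are usually chosen to maximize the marginal likelihood. It is therefore important to know whether this *empirical Bayes* procedure remains trustworthy in high dimensions.

Hodgkinson et al. (2023) gave an encouraging answer for one prior scale. With whitened inputs and labels independent of them, the optimally tuned Bayes free energy decreases monotonically in $c=d/n$. They concluded that empirical Bayes can remove the curse of dimensionality. They also found that appending Gaussian noise to the inputs improves the marginal likelihood, and left open whether such *synthetic covariates* should be recommended.

A single scale treats all covariates alike, so it cannot find the few that matter. The standard remedy is *automatic relevance determination* (ARD), which tunes one scale per covariate (MacKay, 1994; Neal, 1996; Tipping, 2001). The Occam factor in the marginal likelihood is then expected to switch off the irrelevant ones. This expectation is hard to check, because the objective is nonconvex and has more hyperparameters than observations.

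We solve the problem for the linear kernel as $c\to\infty$. Our main results are Theorems 1 and 2.

- ***Divergence:*** *The optimized mean Bayes free energy equals $\Phi^*-\log(e\,c\log c/\pi)+o(1)$, where $\Phi^*$ is the value of a best-subset criterion.*
- ***Doubling:*** *At every fixed temperature, and at the tuned one, the test error is twice the best error attainable with the number of covariates that this criterion selects. The posterior variance tends to zero.*

ARD thus finds the signal with optimal sensitivity, and then fits all of the noise as well. Table 1 lists the consequences.

| Performance metric | Fixed temperature $\gamma$ | Tuned $\gamma$ | Optimal $\gamma$ |
|---|---|---|---|
| Mean Bayes free energy | $\frac12\log(2\pi\gamma)$ | $\log\frac{\pi\sigma}{e\,c\log c}$ | $0$ |
| Posterior predictive $L^2$ loss | $2\sigma^2$ | $2\sigma^2$ | any |
| Posterior predictive NLL | $\frac{\sigma^2}{\gamma}+\frac12\log(2\pi\gamma)$ | $+\infty$ | $2\sigma^2$ |

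*Table 1: Asymptotics under ARD for a signal with $o(n/\log c)$ nonzero coefficients.*

## 2 Background

### 2.1 Gaussian Processes

Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$, and let $Y\in\mathbb R^n$ be the labels. The linear ARD kernel with scales $s\in[0,\infty)^d$ is the covariance of $f(x)=w^\top x$, where $w\sim\mathcal N(0,\operatorname{diag}s)$. The likelihood is Gaussian with variance $\gamma$, called the *temperature*. Put
$$K=K(s,\gamma)=\gamma I+\sum_j s_jx_jx_j^\top .$$
The posterior of $w$ has mean and covariance
$$\hat w=\operatorname{diag}(s)X^\top K^{-1}Y,\qquad \Sigma=\operatorname{diag}(s)-\operatorname{diag}(s)X^\top K^{-1}X\operatorname{diag}(s).$$

Suppose that labels follow a linear model with coefficients $w^\circ$ and noise variance $\sigma^2$. On a fresh isotropic input, the **test error** is
$$R=\sigma^2+\|\hat w-w^\circ\|^2 .$$
The **posterior predictive $L^2$ loss** is $R+\operatorname{tr}\Sigma$. The **posterior predictive negative log-likelihood** (NLL), as defined by Hodgkinson et al., is $(R+\operatorname{tr}\Sigma)/(2\gamma)+\frac12\log(2\pi\gamma)$.

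### 2.2 Marginal Likelihood

The **Bayes free energy** is the negative log marginal likelihood,
$$\mathcal F(s,\gamma)=\tfrac12Y^\top K^{-1}Y+\tfrac12\log\det(2\pi K).$$
We allow $\gamma=0$, and set $\mathcal F=+\infty$ if $K$ is singular. For $\gamma>0$,
$$Y^\top K^{-1}Y=\min_w\Big\{\frac{\|Y-Xw\|^2}{\gamma}+\sum_j\frac{w_j^2}{s_j}\Big\},\tag{1}$$
with the convention $0/0=0$. The minimum is attained at $\hat w$.

### 2.3 Best-Subset Regression

Order the covariates so that $|w^\circ_1|\ge|w^\circ_2|\ge\cdots$. The least test error attainable with $k$ covariates is $\sigma_k^2=\sigma^2+\sum_{j>k}(w_j^\circ)^2$. Define
$$\Phi(k)=\frac{k\log c}{n}+\log\sigma_k,\qquad \Phi^*=\min_{0\le k\le d}\Phi(k).$$
This is a population version of selection criteria that charge roughly $\log d$ for each covariate (Foster & George, 1994; Chen & Chen, 2008).

## 3 Related Work

**Sparse Bayesian Learning.** Wipf & Rao (2004) used concavity to show that local optima of ARD are sparse, and related them to basic solutions of $Xw=Y$. Wipf & Nagarajan (2007) used (1) to recast ARD as penalized regression. We use both ideas. Wipf & Rao (2005) found that weights spread over many scales favor noiseless recovery, and a similar profile appears in our construction.

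The closest asymptotic work is by Xiao & Slock (2026). They characterize stationary points of the evidence along a selected branch for large Gaussian designs. Our results concern the global optimum. We know of no earlier determination of its value or its test error for noisy data with $d\gg n$.

**Overfitting of the Marginal Likelihood.** That ARD can overfit, and that its noise estimates can be poor, has long been observed (Qi et al., 2004; Wipf & Rao, 2007). Lotfi et al. (2022) give further examples in which evidence and generalization disagree. Our theorems give the exact size of these effects.

**Sparse Interpolation and Sparse Codes.** The cost of fitting noise with few covariates was studied by Muthukumar et al. (2020) and Chatterji & Long (2022). Wang et al. (2022) proved that the minimum $\ell_1$-norm interpolator has excess error asymptotic to $\sigma^2/\log c$. For ARD we find excess error $\sigma^2$.

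Our constructions borrow section designs and decaying weights from sparse regression codes (Joseph & Barron, 2014; Venkataramanan et al., 2014). They also use Maurey's random sparsification (Pisier, 1981) and Frieze's (1990) combination of a weak second moment bound with concentration. The threshold in Corollary 2 is that of Gamarnik & Zadik (2017) and Reeves et al. (2019).

## 4 Divergence in Bayes Free Energy

The following is assumed throughout.

**Assumption.** *The entries of $X$ are independent standard normal variables, and $Y\mid X\sim\mathcal N(Xw^\circ,\sigma^2I)$ with $\sigma>0$ fixed. The vector $w^\circ$ is deterministic, has bounded norm, and has $o(d)$ nonzero entries. As $n\to\infty$, we have $c=d/n\to\infty$ and $\log d=O(\log n)$.*

"With high probability" (whp) means with probability tending to one. The proofs of the main results are completed in Appendix F.

**Theorem 1 (Optimized Bayes Free Energy).**

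*(a) If the temperature is tuned, then whp every minimizer has $\gamma=0$, and*
$$\frac1n\min_{s,\gamma}\mathcal F(s,\gamma)=\Phi^*-\log\frac{e\,c\log c}{\pi}+o_P(1).$$

*(b) For fixed $\gamma>0$, $\ n^{-1}\min_s\mathcal F(s,\gamma)=\frac12\log(2\pi\gamma)+o_P(1)$.*

In (a), the optimum interpolates the labels with exactly $n$ covariates. The factor $c$ comes from the roughly $(ec)^n$ ways to choose them. The factor $\log c$ arises because ARD rewards a coefficient $w_j$ in proportion to $1/|w_j|$, so that all logarithmic scales count equally. About $\log c$ such scales can be reached.

**Discussion of assumptions.** The ratio $c$ may diverge arbitrarily slowly. The theorem therefore also describes the proportional limit at large fixed $c$, up to an error that vanishes as $c\to\infty$. The number of relevant covariates may exceed $n$, and their coefficients need not be bounded below. All that is required is that most covariates be irrelevant.

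**Synthetic covariates.** Take $w^\circ=0$ and $\sigma=1$, as in Hodgkinson et al. With one prior scale, the limiting mean free energy decreases in $c$, but stays above the entropy $\frac12\log(2\pi e)$ of the labels. Under ARD it is again monotone, because new covariates can be ignored. Now, however, it falls below the entropy by
$$\log c+\log\log c+\tfrac32+\tfrac12\log\tfrac2\pi+o_P(1).$$
None of this gain reflects information in the labels.

**Nonlinear kernels.** The linear kernel is a limit of Gaussian kernels with long length-scales, so the divergence carries over.

**Corollary 1.** *For the kernel $A\exp\big(-\frac12\sum_j\vartheta_j(x^{(j)}-x'^{(j)})^2\big)$, the infimum of the mean Bayes free energy over $A,\gamma>0$ and $\vartheta\in[0,\infty)^d$ is at most $\Phi^*-\log(e\,c\log c/\pi)+o_P(1)$.*

## 5 Doubling in Posterior Predictive Loss

The optimized free energy depends strongly on the temperature. The formula for the test error does not depend on it.

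**Theorem 2 (Doubling).** *Let $s$ be any global minimizer of $\mathcal F$, either jointly with $\gamma$ or at a fixed $\gamma>0$. Then $\operatorname{tr}\Sigma=o_P(1)$, and there is a random integer $\hat k$ such that*
$$\Phi(\hat k)=\Phi^*+o_P(1),\qquad R=2\sigma_{\hat k}^2+o_P(1).$$

To see where the factor comes from, let $\xi$ be the part of the labels left unexplained by the selected relevant covariates. For fixed spurious weights $h$, the density of $Xh$ at $\xi$ is largest when $\|h\|^2=\|\xi\|^2/n$. The ARD penalty is nearly scale invariant, so it does not offset this preference. The spurious weights therefore contribute as much error as $\xi$ itself.

**Corollary 2 (Sharp Threshold).**

*(a) If $w^\circ$ has $o(n/\log c)$ nonzero entries, then $\Phi^*\to\log\sigma$ and $R\to2\sigma^2$ in probability.*

*(b) Suppose $w^\circ$ has $k$ nonzero entries of equal magnitude, with $\|w^\circ\|=\rho>0$ fixed. Put*
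$$n^*=\frac{2k\log(d/k)}{\log(1+\rho^2/\sigma^2)},$$
*and suppose $n/n^*\to\alpha\in(0,\infty)$. Then, in probability, $R\to2\sigma^2$ if $\alpha>1$, and $R\to2(\sigma^2+\rho^2)$ if $\alpha<1$.*

Reeves et al. (2019) consider positive entries on a uniformly random support, with $k\le d^{1/2-\delta}$ and $\rho/\sigma$ sufficiently large. They prove that below $n^*$ no estimator asymptotically improves on the trivial one. In their setting, the error of ARD is therefore twice the Bayes error on *both* sides of the threshold. ARD achieves this without being told $k$, $\rho$ or $\sigma$.

Theorem 2 also determines the quality of the error bars. At fixed $\gamma$, the predictive variance of a new label tends to $\gamma$. In the setting of Corollary 2(a), using the true noise variance $\gamma=\sigma^2$ makes nominal 95% intervals cover with limiting probability $P(|\mathcal N(0,1)|\le1.96/\sqrt2)\approx0.83$. The choice $\gamma=2\sigma^2$ gives correct coverage and minimizes the limiting NLL. Empirical Bayes instead chooses $\gamma=0$ and $\Sigma=0$, so its intervals have zero width.

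## 6 Conclusion

We have determined the evidence and the predictive losses of ARD when irrelevant covariates greatly outnumber observations. There are three practical consequences.

- **A larger marginal likelihood does not justify adding covariates** when each one has its own scale.
- **Fixing the temperature does not prevent overfitting**, even when it is fixed at the true noise variance.
- **The calibrated temperature is twice the noise variance** for sparse signals, whereas the marginal likelihood selects zero.

The results concern global optima, which practical algorithms need not find. The error terms in the proofs decay slowly in $c$. The exact curves at fixed $c$, and a matching lower bound in Corollary 1, remain open.

## References

- Chatterji, N. and Long, P. (2022). Foolish crowds support benign overfitting. *JMLR*.
- Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*.
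- Foster, D. and George, E. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.*
- Frieze, A. (1990). On the independence number of random graphs. *Discrete Math.*
- Gamarnik, D. and Zadik, I. (2017). High dimensional regression with binary coefficients. *COLT*.
- Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review*.
- Hodgkinson, L., van der Heide, C., Roosta, F. and Mahoney, M. (2023). Monotonicity and double descent in uncertainty estimation with Gaussian processes. *ICML*; arXiv:2210.07612.
- Joseph, A. and Barron, A. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*.
- Lotfi, S., Izmailov, P., Benton, G., Goldblum, M. and Wilson, A. (2022). Bayesian model selection, the marginal likelihood, and generalization. *ICML*.
- MacKay, D. (1994). Bayesian non-linear modeling for the prediction competition. *ASHRAE Trans.*
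- Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE JSAIT*.
- Neal, R. (1996). *Bayesian Learning for Neural Networks*. Springer.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Sém. Analyse Fonctionnelle*.
- Qi, Y., Minka, T., Picard, R. and Ghahramani, Z. (2004). Predictive automatic relevance determination by expectation propagation. *ICML*.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
- Tipping, M. (2001). Sparse Bayesian learning and the relevance vector machine. *JMLR*.
- Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inf. Theory*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
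- Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*; arXiv:2111.05987.
- Wipf, D. and Nagarajan, S. (2007). A new view of automatic relevance determination. *NIPS*.
- Wipf, D. and Rao, B. (2004). Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.*
- Wipf, D. and Rao, B. (2005). Comparing the effects of different weight distributions on finding sparse representations. *NIPS*.
- Wipf, D. and Rao, B. (2007). An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Process.*
- Xiao, F. and Slock, D. (2026). Large-system analysis of sparse Bayesian learning. arXiv:2609.06560.

---

## Appendix A: Gaussian Matrices

Write
$$L=\log c,\qquad \ell=\log L,\qquad \Lambda=\exp(\ell^4).$$
Both $L$ and $\Lambda$ are $n^{o(1)}$, and every fixed power of $\Lambda$ is $o(e^{\sqrt L})$. Constants $C$ may change from line to line, and $n$ is always large. Standard Gaussian and empirical-process inequalities are used as in Vershynin (2018).

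Let $\varphi_a$ be the density of $\mathcal N(0,a^2I)$, and put $J(x)=\log x+\frac12(x^{-2}-1)$. Then $J\ge0$, with equality only at $1$, and $J(x)\ge|\log x|-1$. If $\xi\in\mathbb R^n$ has norm $\sigma'\sqrt n$, then
$$\varphi_a(\xi)=(2\pi e\sigma'^2)^{-n/2}e^{-nJ(a/\sigma')}.\tag{2}$$

Consider two jointly Gaussian standard vectors of dimension at most $n$, with cross-covariance $qI$. Their joint density at $(z,z')$, divided by the product of the marginals, is at most
$$(1-q^2)^{-n/2}\exp\Big(\frac{q\,z\cdot z'}{1+|q|}\Big).\tag{3}$$
This follows from the explicit density and $\|z\|^2+\|z'\|^2\ge2\operatorname{sgn}(q)\,z\cdot z'$.

For a set $T$ of covariates, define
$$\xi_T=Y-X_Tw_T^\circ,\qquad \sigma_T^2=\sigma^2+\|w^\circ_{T^c}\|^2,\qquad \hat\sigma_T=\|\xi_T\|/\sqrt n.$$
Thus $\xi_T\sim\mathcal N(0,\sigma_T^2I)$ is independent of $X_T$. Let $H=\{1,\dots,\lceil nL\rceil\}$ and $k_T=|T\cap H|$. Let $k^*$ minimize $\Phi$, and put $T^*=\{1,\dots,k^*\}$. Since $\Phi^*=O(1)$, we have $k^*=O(n/L)$. A column $x_j$ is *null* if $w_j^\circ=0$.

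**Lemma 1 (Uniform Estimates).** *Let $\eta_n\downarrow0$. Whp the following hold, uniformly in $T$.*

*(a) $\|X_T\|^2\le C(n+|T|L)$, and $\max_j\|x_j\|^2\le n+n^{2/3}$.*

*(b) If $|T|\le nL^{-2/3}$, then $\log\det(X_T^\top X_T/n)\ge-CnL^{-4/3}$.*

*(c) If $|T|\le n\ell^3/L$, then $s_{\min}(X_T)\ge\sqrt n/\Lambda$ and $\operatorname{tr}(X_T^\top X_T)^{-1}\le2\ell^3/L$.*

*(d) If $(1-\eta_n)n\le|T|\le n$, then $\log\det(X_T^\top X_T/n+\eta_nI)\le-n+o(n)$.*

*(e) If $|T|\le n$, then $\sigma_T\ge\sigma_{k_T}-o(1)$. If also $k_T\le n\ell^3/L$, then $\hat\sigma_T=\sigma_T+o(1)$.*

*Proof.* There are at most $(ed/k)^k\le e^{kL+n}$ sets of size at most $k$.

(a) Use $P(\|X_T\|>\sqrt n+\sqrt{|T|}+t)\le e^{-t^2/2}$, chi-square tails, and union bounds.

(b) The determinant of $X_T^\top X_T$ is a product of independent $\chi^2_{n-i}$, $0\le i<|T|$. For $\lambda=\lfloor n/L\rfloor$, we have $\mathbb E(\chi_m^2)^{-\lambda}\le(m-2\lambda)^{-\lambda}$. Hence $\mathbb E\det(X_T^\top X_T/n)^{-\lambda}\le\exp(C\lambda nL^{-4/3})$. Apply Markov's inequality and a union bound, noting that $\lambda L^{-4/3}\gg L$.

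(c) For $|T|\le n/2$, we have $P(s_{\min}(X_T)\le t\sqrt n)\le(Ct)^{n/2}$ (Halko et al., 2011, Proposition 10.4). At $t=1/\Lambda$ this outweighs the $e^{2n\ell^3}$ choices of $T$.

For the trace, consider the function $\sum_i\max(s_i(X_T)^2,n/\Lambda^2)^{-1}$ of the singular values. It is $2\Lambda^3/n$-Lipschitz in $X_T$ and has mean at most $|T|/(n-|T|-1)$. A deviation of $1/L$ has probability $\exp(-n^{2-o(1)})$, so a union bound applies.

(d) For fixed $\eta>0$, the function $\log\det(X_T^\top X_T/n+\eta I)$ is $\eta^{-1/2}$-Lipschitz in $X_T$. A deviation of $\epsilon n$ thus has probability at most $2e^{-\eta\epsilon^2n^2/2}$. Its mean, divided by $n$, tends to the integral of $\log(x+\eta)$ under the Marchenko–Pastur law of ratio one. That integral tends to $-1$ as $\eta\downarrow0$.

(e) Outside $H$ we have $(w_j^\circ)^2\le C/(nL)$. Therefore $\sigma_T^2=\sigma_{T\cap H}^2-O(1/L)$, while $\sigma_{T\cap H}\ge\sigma_{k_T}$. This proves the first claim.

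Let $t=L^{-1/4}n^{-1/2}$. Chevet's inequality and $|z|\le t+z^4/t^3$ give
$$\mathbb E\max_{T\subset H^c,\,|T|\le n}\|X_Tw^\circ_T\|\le C\sqrt{n/L}+nt+3t^{-3}\sum_{j\notin H}(w_j^\circ)^4=o(\sqrt n).$$
So $\hat\sigma_T=\hat\sigma_{T\cap H}+o(1)$ whp. There are $e^{o(n)}$ admissible sets $T\cap H$, and chi-square concentration finishes the proof. ∎

## Appendix B: Minimizers of the Free Energy

Call $B$ a *basis* if $|B|=n$, and put
$$\mathcal F_B=\tfrac n2\log(2\pi e)+\log|\det X_B|+\sum_{j\in B}\log|(X_B^{-1}Y)_j|.$$

**Lemma 2.** *Almost surely, minimizers exist, both jointly and at fixed $\gamma>0$, and each has at most $n$ nonzero scales. Whp every joint minimizer has $\gamma=0$ and is supported on a basis $B$, with $\hat w_B=X_B^{-1}Y$, $\Sigma=0$ and $\mathcal F=\mathcal F_B$.*

*Proof.* Almost surely, any $n$ of the vectors $x_1,\dots,x_d,Y$ are linearly independent.

*Existence.* Let $s_{(n)}$ be the $n$th largest scale, and let $u$ be a unit normal to the $n-1$ columns with the largest scales. Both $\lambda_{\min}(K)$ and $u^\top Ku$ are comparable to $\gamma+s_{(n)}$, with constants depending only on $X$. Hence
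$$Y^\top K^{-1}Y\ge\frac{(u\cdot Y)^2}{u^\top Ku}\ge\frac{a(X,Y)}{\lambda_{\min}(K)},\qquad a(X,Y)>0.$$
It follows that the sublevel sets of $\mathcal F$ are compact.

*Sparsity.* This is the argument of Wipf & Rao (2004). Put $z=K^{-1}Y$ and $M=K^{-1}-zz^\top$, so that
$$2\,\partial_{s_j}\mathcal F=x_j^\top Mx_j,\qquad 2\,\partial_\gamma\mathcal F=\operatorname{tr}M.$$
At a minimizer, $s_j>0$ forces $x_j\cdot z\ne0$. Suppose $n+1$ scales are positive. Choose $\delta\neq0$ on these coordinates with $\sum\delta_j(x_j\cdot z)x_j=0$. All $n+1$ entries of $\delta$ are nonzero, so $\Delta=\sum\delta_jx_jx_j^\top\ne0$, while $\Delta z=0$. Along $s+t\delta$, the quadratic term is constant and the log-determinant is strictly concave. This contradicts minimality.

*Temperature.* At a joint minimizer with $\gamma>0$, we have $\operatorname{tr}M=0$ and $x_j^\top Mx_j\ge0$ for every $j$. Also, $M$ is positive definite on $z^\perp$. After rescaling, therefore,
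$$M=P-aa^\top,\qquad P\succeq0,\quad Pa=0,\quad \operatorname{tr}P=\|a\|=1.$$
Let $\psi(t)=\min(1,\max(-t,0))$. For any matrix of this form and a standard Gaussian $x$,
$$\mathbb E\psi(x^\top Mx)\ge \Pr\big((a\cdot x)^2\ge3\big)\Pr(x^\top Px\le2)>1/25.$$
These matrices have nuclear norm $2$. Symmetrization and contraction give, with independent random signs,
$$\mathbb E\sup_M\Big|\frac1d\sum_j\psi(x_j^\top Mx_j)-\mathbb E\psi(x^\top Mx)\Big|\le\frac Cd\,\mathbb E\Big\|\sum_j\pm x_jx_j^\top\Big\|\le\frac C{\sqrt c}.$$
At our minimizer the empirical average would be zero, which is impossible whp.

So $\gamma=0$, and invertibility of $K$ makes the support a basis. Optimizing each scale gives $s_j=(X_B^{-1}Y)_j^2$, and the remaining claims follow. ∎

## Appendix C: Counting Bases

For a basis $B$, write $h_B=X_B^{-1}\xi_B=X_B^{-1}Y-w_B^\circ$.

**Lemma 3 (First Moment).** *Whp, simultaneously for all bases,*
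$$\frac{\mathcal F_B}n+\log\frac{ecL}\pi\ \ge\ \frac{k_B(L-2\ell)}n+\max\Big\{\log\hat\sigma_B+\tfrac12J\Big(\frac{\|h_B\|}{\hat\sigma_B}\Big),\ \log\sigma-1\Big\}-o(1).$$

*Proof.* Let $a=1/L$. For an $n\times n$ standard Gaussian matrix $G$, a vector $\xi\neq0$, and a function $f\ge0$,
$$\mathbb E\big[|\det G|^{a-1}f(G^{-1}\xi)\big]=\prod_{i=1}^{n-1}\mathbb E\chi_i^a\int f(h)\Big(\frac{\|\xi\|}{\|h\|}\Big)^a\varphi_{\|h\|}(\xi)\,dh.\tag{4}$$
To verify this, rotate $\xi$ onto the first axis. Let $\omega$ be a unit normal to the last $n-1$ rows, with a random sign. Let $D$ be the volume spanned by those rows, and let $\zeta$ be the inner product of the first row with $\omega$. These three variables are independent, with $\omega$ uniform, $D\sim\prod_{i=2}^n\chi_i$ and $\zeta\sim\mathcal N(0,1)$. Moreover $|\det G|=|\zeta|D$ and $G^{-1}\xi=\|\xi\|\omega/\zeta$. Polar coordinates and the identity $\mathbb E\chi_{i+1}^{a-1}=\mathbb E\chi_i^a/\mathbb E\chi_i$ yield (4).

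Define
$$W_B=\exp\Big(-(1-a)(\mathcal F_B-n\log\hat\sigma_B)+\tfrac n2J(\|h_B\|/\hat\sigma_B)\Big).$$
Condition on $\xi_B$, and divide both $\xi_B$ and $w_B^\circ$ by $\hat\sigma_B$. With $b=w_B^\circ/\hat\sigma_B$, equations (2) and (4) give
$$\mathbb E[W_B\mid\xi_B]\le(2\pi e)^{-n(1-a/2)}n^{na/2}\int\prod_j|b_j+h_j|^{a-1}\,\|h\|^{-a}e^{-nJ(\|h\|)/2}\,dh.$$
By the rearrangement inequality in each coordinate,
$$\int_{\|h\|\le\rho}\prod_j|b_j+h_j|^{a-1}dh\le e^{na}\Big(\int e^{-nat^2/\rho^2}|t|^{a-1}dt\Big)^n=\Big[e^a\,\Gamma\big(\tfrac a2\big)\Big(\frac{\rho^2}{na}\Big)^{a/2}\Big]^n.$$
Apply this to each shell $e^{i-1}<\|h\|\le e^i$, $i\in\mathbb Z$, on which $J\ge(|i|-2)_+$. The sum over shells contributes a factor
$$\sum_i\exp\big((n+1)a(|i|+1)-\tfrac n2(|i|-2)_+\big)=e^{o(n)}.$$
Since $\Gamma(a/2)\le2L$, we obtain
$$\mathbb E[W_B\mid\xi_B]\le\big(L/(\pi e)\big)^ne^{o(n)}.\tag{5}$$

Next,
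$$\sum_B(c/L^2)^{k_B}\le\frac{(d+|H|c/L^2)^n}{n!}\le(ec)^ne^{o(n)}.$$
By Markov's inequality, whp every basis satisfies
$$\log W_B+k_B(L-2\ell)\le n\log(cL/\pi)+o(n).$$
Divide by $n(1-a)$, and use $(1-a)^{-1}\log(cL/\pi)=\log(ecL/\pi)+o(1)$. This proves the bound with the first term of the maximum.

For the second term, the inequality $P(\chi_n^2\le t^2n)\le(\sqrt e\,t)^n$ implies $\mathbb E(\sigma/\hat\sigma_B)^{(1-a)n}\le Le^{n/2}$. Drop $J$ from (5) and integrate over $\xi_B$, obtaining
$$\mathbb E\,e^{-(1-a)(\mathcal F_B-n\log\sigma)}\le\big(L/(\pi e)\big)^ne^{n/2+o(n)}.$$
The same union bound completes the proof. ∎

## Appendix D: Multiscale Interpolants

We now show that the first moment bound is attained. The next lemma uses only that $X$ is Gaussian, $c\to\infty$ and $\log d=O(\log n)$.

**Lemma 4 (Second Moment).** *Fix $y\in\mathbb R^n$ with $\|y\|=\sqrt n$. Whp there exist $\tilde w,s,\gamma$, depending only on $(X,y)$, such that $\|\tilde w\|\le2$, $\sum_js_j\le2$, $e^{-L^3}\le\gamma\le1$, and*
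$$\frac{\|y-X\tilde w\|^2}\gamma+\sum_j\frac{\tilde w_j^2}{s_j}\le n+o(n),\qquad \frac n2+\frac12\log\det(2\pi K)\le-n\log\frac{ecL}\pi+o(n).$$

*Proof.* It suffices to prove the second inequality with an additional term $\epsilon n$, for each fixed $\epsilon\in(0,1)$.

**Step 1: a random weight vector.** Rotate so that $y=\sqrt n\,e_1$. Let $g$ be the first row of $X$, and let $X'$ consist of the other rows. Set
$$\theta=L^{1/4},\qquad k=n(1-L^{-2}),\qquad k_1=n/\sqrt L,\qquad k_2=k-k_1.$$
Let $D_1=\{j:g_j>\theta\}$. Split $\{j:|g_j|\le\theta\}$ into a set $D_0$ of size $2n$ and the remainder $D_2$. Condition on $g$. Whp,
$$\log(|D_1|/d)=-\theta^2/2+O(\ell),\qquad |D_2|=(1-o(1))d.$$

Put $p_i=k_i/|D_i|$. Draw $v\in\mathbb R^d$ with independent coordinates, which are zero except as follows.

- For $j\in D_1$, with probability $p_1$, $v_j$ is uniform on $[\theta,\theta+1]$.
- For $j\in D_2$, with probability $p_2$, $v_j=\pm e^{-t_j}$. The sign is uniform, and $t_j$ is exponential with mean $L$, conditioned to be at most $L^2$.

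Let $S$ be the support of $v$, and let $N(t)=|\{j\in S\cap D_2:t_j\le t\}|$. Call $v$ *typical* if $|S\cap D_1|$ and all the $N(t)$ are within $n^{2/3}$ of their means. By the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, $v$ is typical whp.

Write
$$w=v/\sqrt n,\qquad m=\mathbb Ew,\qquad \beta=m\cdot w/\|m\|^2,\qquad u=w-\beta m.$$
The vector $m$ is constant on $D_1$ and zero elsewhere, and $\|m\|^2=c^{-1+o(1)}$. For typical $v$, integration by parts gives
$$\sum_{j\in S\cap D_2}t_j=k_2L+o(n),\qquad \sum_{j\in D_2}|v_j|=O(n/L).$$
Consequently $\|w\|$, $\|u\|$ and $\beta$ are all $1+o(1)$, and $g\cdot w\ge(1-o(1))\sqrt n$.

Let $p(v)$ be the density of $v$ with respect to Lebesgue measure on its support. For typical $v$, the contributions to $-\log p(v)$ are:

- from $S\cap D_1$: $k_1L-n/2+o(n)$;
- from $S\cap D_2$: $\sum_j\big[\log(2L/p_2)+t_j/L-t_j\big]+o(n)=n\log(2L)+n+o(n)$;
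- from the zero coordinates: at least $n-o(n)$.

Thus
$$p(v)\le e^{-\mathcal H+o(n)},\qquad \mathcal H=k_1L+n\log(2L)+\tfrac32n.\tag{6}$$
Define $\delta$ by
$$(n-k)\log(1/\delta)=\mathcal H-\tfrac n2\log(2\pi e)-\epsilon n.\tag{7}$$
Then $\log(1/\delta)=(1+o(1))L^{5/2}$.

**Step 2: overlaps.** Put $\nu^2=\|u\|^2+\delta^2$. For an independent copy $v'$, with associated $w',u',\beta',\nu'$, put $q=u\cdot u'/(\nu\nu')$. We claim that, uniformly over typical $v$,
$$\mathbb E_{v'}\Big[\mathbf 1_{v'\text{ typical}}\,(1-q^2)^{-n/2}e^{nq^2/\sqrt c}\Big]\le1+o(1).\tag{8}$$
Let $\Delta$ be the distance from $w'$ to the plane spanned by $w$ and $m$. It equals the distance from $u'$ to the line through $u$. Hence, for typical pairs,
$$1-q^2\ge(1-o(1))(\Delta^2+\delta^2).\tag{9}$$

*Large distances.* If $\Delta\ge1/L$, then $-\log(1-q^2)\le3\ell q^2$. The integrand in (8) is then at most $\exp(2n\ell(u\cdot u')^2)$.

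Each $w_j'$ is bounded by $(\theta+1)/\sqrt n$ and is nonzero with probability at most $c^{-1/2}$. Its squared subgaussian norm is therefore at most $C\theta^2/(nL)=C/(n\sqrt L)$. Since $u\cdot u'=u\cdot(w'-m)$ is a sum of independent centered terms,
$$\mathbb E\exp\big(n\sqrt L\,(u\cdot u')^2/C\big)\le2.$$
By Jensen's inequality, this range contributes at most $2^{2C\ell/\sqrt L}=1+o(1)$.

For $\Delta<1/L$, take a $(\delta/n)$-net of the disc of radius $2$ in the plane. It has $e^{o(n)}$ points. By (9), it remains to show that, for every fixed $z$,
$$\mathbb E_{v'}\Big[\mathbf 1_{v'\text{ typical}}\,\mathbf 1_{\|w'-z\|\le2/L}\,\big(\|w'-z\|^2+\delta^2\big)^{-n/2}\Big]\le e^{-\epsilon n+o(n)}.\tag{10}$$

*Intermediate distances.* Let $\rho=e^{-t}$, where $t$ is an integer in $[\ell-2,2L^2]$. Suppose the ball of radius $\rho$ about $z$ contains $\bar v/\sqrt n$ for some typical $\bar v$; otherwise it contributes nothing. Bars will denote quantities associated with $\bar v$. By Markov's inequality,
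$$P(\|w'-z\|\le\rho)\le e^{4n}\prod_j\mathbb E\,e^{-(v_j'-\bar v_j)^2/\rho^2}.$$
When $\bar v_j\ne0$, the $j$th factor is at most
$$e^{-\bar v_j^2/(4\rho^2)}+\sqrt\pi\,\rho\sup_{|x|\ge|\bar v_j|/2}(\text{density of }v_j'\text{ at }x).$$
For $j\in\bar S\cap D_1$, this is at most $Ce^{\theta^2-L-t}$. For $j\in\bar S\cap D_2$ with $\bar t_j\le t-\ell$, it is at most $Ce^{-L-t+\bar t_j}$, because $|\bar v_j|\ge L\rho$. Bound all other factors by one.

Let $t'=(t-\ell)_+$. Typicality gives $\bar N(x)\ge k_2(1-e^{-x/L})-n^{2/3}$, so
$$\sum_{\bar t_j\le t-\ell}(L+t-\bar t_j)\ge k_2\Big[L(1-e^{-t'/L})+\int_0^{t'}(1-e^{-x/L})\,dx\Big]-o(n)=k_2t'-o(n).$$
Since $k_1\theta^2=n$ and $(n-k)t\le2n$, it follows that
$$\log P(\|w'-z\|\le e^{-t})\le-nt-n\sqrt L+O(n\ell).$$
The shells $e^{-t-1}<\|w'-z\|\le e^{-t}$ therefore contribute at most $e^{-n\sqrt L/2}$ in total to (10).

*Small distances.* Suppose $\|w'-z\|\le e^{-2L^2}$. Nonzero entries of $v'$ have magnitude at least $e^{-L^2}$. The supports of two such vectors thus differ in at most $4ne^{-2L^2}$ places, so only $e^{o(n)}$ supports occur. For a typical support $S$,
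$$\int_{\mathbb R^S}\Big(\frac{\|x\|^2}n+\delta^2\Big)^{-n/2}dx=(\pi n)^{|S|/2}\,\delta^{|S|-n}\,\frac{\Gamma((n-|S|)/2)}{\Gamma(n/2)}\le(2\pi e)^{n/2}\delta^{k-n}e^{o(n)}.$$
By (6) and (7), this range contributes at most $e^{-\epsilon n+o(n)}$. This proves (10), and hence (8).

**Step 3: removing the mean.** We have $X'w=X'u+\beta X'm$. The common term $X'm$ would spoil the second moment, so we cancel it on average, using the columns in $D_0$.

Condition on $X'm$ and $X'_{D_0}$. The vectors $X'u$ are independent of both, because $u\perp m$ and $u$ vanishes on $D_0$. Whp $\|X'm\|\le2\sqrt n\|m\|$, and the singular values of $X'_{D_0}$ lie in $[\sqrt n/3,3\sqrt n]$. Hence there is $m_0$, supported on $D_0$, with $X'm_0=-X'm$ and $\|m_0\|\le c^{-1/3}$.

Round each coordinate of $m_0$, independently and without bias, to an adjacent multiple of $c^{-1/6}/\sqrt n$. Call the result $b$. Then $\|b\|\le2c^{-1/6}$ and $\mathbb E\|b\|_0\le\sqrt2\,nc^{-1/6}$. So whp $b$ is *sparse*, meaning $\|b\|_0\le nc^{-1/7}$.

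The vector $r=X'(m+b)=X'(b-m_0)$ has norm at most $5c^{-1/6}\sqrt n$. For an independent copy $r'$, Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda r\cdot r'}\le\exp(30\lambda^2nc^{-2/3})\qquad(\lambda\in\mathbb R).\tag{11}$$

**Step 4: the second moment.** Let $Z=X'(w+\beta b)=X'u+\beta r$, and define
$$W=\mathbb E_{v,b}\Big[\mathbf 1_{v\text{ typical}}\,\mathbf 1_{b\text{ sparse}}\,\frac{\varphi_\delta(Z)}{\varphi_\nu(\beta r)}\Big].$$
Take expectations over the remaining randomness of $X'$. Since $\mathbb E\varphi_\delta(Z)=\varphi_\nu(\beta r)$, we have $\mathbb EW=1-o(1)$. By (3), a pair $(v,b),(v',b')$ contributes to $\mathbb EW^2$ at most
$$(1-q^2)^{-n/2}\exp\Big(\frac{q\beta\beta'\,r\cdot r'}{(1+|q|)\nu\nu'}\Big).$$
Average over $b,b'$ using (11), and then over $v,v'$ using (8). This gives $\mathbb EW^2\le1+o(1)$, so $W\to1$ in probability.

Under the weight $\varphi_\delta(Z)/\varphi_\nu(\beta r)$, the vector $Z$ is Gaussian with mean $\delta^2\beta r/\nu^2$ and covariance at most $\delta^2I$. The part of $W$ coming from $\|Z\|>2\delta\sqrt n$ thus has mean $o(1)$. Hence whp some typical $v$ and sparse $b$ satisfy $\|Z\|\le2\delta\sqrt n$.

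**Step 5: the hyperparameters.** Fix such a pair. We have $|g\cdot b|\le\theta\sqrt{2n}\|b\|=o(\sqrt n)$. So there is $\lambda\in(0,1+o(1)]$ for which $\tilde w=\lambda(w+\beta b)$ satisfies $g\cdot\tilde w=\sqrt n$. Then $\|y-X\tilde w\|\le3\delta\sqrt n$.

Take $\gamma=L\delta^2$. Put $s_j=w_j^2$ on $S$, $s_j=1/n$ on the support of $b$, and $s_j=0$ elsewhere. The size bounds and the first inequality of the lemma follow directly.

The support $T$ of $s$ has size $k+o(n/L^3)\le n$, and
$$\det K=\gamma^{\,n-|T|}\prod_{j\in T}(ns_j)\cdot\det\Big(\frac{X_T^\top X_T}n+\operatorname{diag}\Big(\frac\gamma{ns_j}\Big)\Big).$$
Here $\gamma/(ns_j)\le L\delta^2e^{2L^2}\to0$. Lemma 1(d) therefore gives
$$\tfrac n2+\tfrac12\log\det(2\pi K)\le\tfrac n2\log(2\pi)-(n-k)\log(1/\delta)-k_2L+o(n).$$
Substitute (6) and (7), and use $(k_1+k_2)L=nL-o(n)$. The right side becomes $-n\log(ecL/\pi)+\epsilon n+o(n)$. ∎

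## Appendix E: Fixed Temperature

Fix $\gamma>0$. Here we do not compute the optimal value precisely. Instead we show that a minimizer violating Theorem 2 could be improved by exchanging its largest weights.

For $u\ge0$, let $\varrho(u)=\frac12\min_{t\ge0}\{u^2/t+\log(1+t)\}$. Then $\varrho(0)=0$ and $\varrho'(u)=2/(u+\sqrt{u^2+4})$. So $\varrho$ is increasing, concave and subadditive, and $0\le\varrho(u)-\log(1+u)\le\frac12$. Define
$$\mathcal P(w)=\sum_j\varrho\big(|w_j|\sqrt{n/\gamma}\big),\qquad Q_y(w)=\frac{\|y-Xw\|^2}{2\gamma}+\mathcal P(w).$$
Also put
$$\tau=\ell^{-2}\sqrt{L/n},\qquad \kappa=\varrho\big(\tau\sqrt{n/\gamma}\big)=\tfrac12\ell+O(\log\ell),\qquad \mu=n\kappa/L.$$
Thus $\kappa$ is the penalty for one weight of size $\tau$, and $\mu$ is the penalty for $n/L$ such weights.

A vector of bounded norm with $j$ nonzero entries has $\mathcal P(w)\le j\log(1+C\sqrt{n/j})+j/2$, by concavity. Therefore
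$$\|w\|=O(1),\quad\|w\|_0=O(n\log\ell/L)\quad\Longrightarrow\quad \mathcal P(w)\le\kappa\|w\|_0+o(\mu).\tag{12}$$

**Lemma 5 (Hitting a Set).** *Fix $\epsilon>0$. Let $\|\xi\|=\sigma'\sqrt n$, with $\sigma'$ in a fixed compact subset of $(0,\infty)$. Let $G$ be a measurable subset of the ball $\{\|r\|\le\sqrt{n/\ell}\}$ such that*
$$\operatorname{vol}G\ge(2\pi e\sigma'^2)^{n/2}e^{-nA},\qquad A\le\ell^2.$$
*Let $\tilde X$ be a standard Gaussian matrix with $\tilde d=\lfloor de^{-\sqrt L}\rfloor$ columns. With probability at least $\frac12\exp(-nc^{-1/3})$, some $w$ satisfies*
$$\xi-\tilde Xw\in G,\qquad \|w\|_0\le n,\qquad \|w\|\le2\sigma',\qquad \mathcal P(w)\le(A+2\epsilon)\mu.$$

*Proof.* The volume of the ball forces $A\ge\frac12\log\ell-O(1)$. Set
$$b=\lfloor\tilde d/n\rfloor,\qquad k=\lceil(A+\epsilon)n/\log b\rceil,\qquad k_1=\min\{k,\lceil8n\log\ell/L\rceil\}.$$
Then $\log b=L-\sqrt L+o(1)$, and $A_1:=k_1\log b/n\to\infty$.

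Take $k$ disjoint sections of $b$ columns. A *codeword* selects one column in each section. Its weight is $\sigma'/\sqrt{k_1}\ge\tau$ in the first $k_1$ sections, and $\tau$ in the others. All codewords have the same norm, $\sigma'+o(1)$. By (12), each has $\mathcal P(w)\le k\kappa+o(\mu)\le(A+2\epsilon)\mu$. By (2), each satisfies $\xi-\tilde Xw\in G$ with the same probability $p\ge e^{-nA-o(n)}$.

Two uniformly random codewords agree in $i\sim\mathrm{Bin}(k,1/b)$ sections, and their correlation satisfies $0\le q\le i/k_1$. We bound their joint success probability divided by $p^2$.

Suppose $i\le k-\epsilon n/(2L)$. Then $1-q\ge\epsilon/(C\ell^4)$ if $k>k_1$, and $1-q\ge\epsilon/(3A_1)$ if $k=k_1$. In both cases $1-q\ge e^{-0.6A_1}$, so convexity gives $-\log(1-q)\le0.7A_1q$. By (3), the ratio is at most
$$(1-q)^{-n/2}e^{2nq}\le e^{nA_1q/2}\le b^{i/2}.$$

The remaining values of $i$ have total probability at most $2^ke^{-(A+\epsilon/2)n}\le p$, and for them the ratio is at most $1/p$.

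The number $N$ of successful codewords therefore satisfies
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\mathbb E\,b^{i/2}+1\le e^{k/\sqrt b}+1\le2\exp(nc^{-1/3}).$$
The Cauchy–Schwarz inequality completes the proof. ∎

Let $V=\min\{Q_Y(w):\|w\|\le\Lambda^2\}$, and let $f=O(n)$ be its median. The function $\sqrt V$ is $C\Lambda^2$-Lipschitz in $X$ and the label noise. Gaussian concentration gives
$$P(|V-f|\ge n/L)\le2\exp(-n/\Lambda^5).\tag{13}$$

Apply Lemma 5 to $\xi=Y$, the ball $G$ of radius $\sqrt n/L$, and $\tilde d$ null columns. Here $A=\ell+O(1)$, so $V\le C\ell\mu$ with probability at least $\frac14\exp(-nc^{-1/3})$. This exceeds the bound in (13). Hence $f=O(\ell\mu)$.

**Lemma 6 (Reduction to a Separable Penalty).** *Whp, every minimizer $s$ at temperature $\gamma$ satisfies*
$$0\le\mathcal F(s,\gamma)-\tfrac n2\log(2\pi\gamma)=O(\ell\mu),\qquad Q_Y(\hat w)\le f+o(\mu),\qquad \operatorname{tr}\Sigma=o(1).$$

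*Proof.* For any $s$, put $t_j=ns_j/\gamma$. Hadamard's inequality and Lemma 1(a) give
$$\log\det(K/\gamma)\le(1+n^{-1/3})\sum_j\log(1+t_j).$$
Let $U=\min_s\mathcal F-\frac n2\log(2\pi\gamma)\ge0$. By (1) and (13), whp $U\le(1+n^{-1/3})V\le f+o(\mu)$.

For the reverse inequality, let $T$ contain each $j$ independently with probability $t_j/(1+t_j)$. Expanding in principal minors,
$$\det(K/\gamma)=\prod_j(1+t_j)\cdot\mathbb E_T\det(X_T^\top X_T/n).$$
If $\mathbb E|T|\le\frac12nL^{-2/3}$, then Markov's inequality and Lemma 1(b) give
$$\log\det(K/\gamma)\ge\sum_j\log(1+t_j)-o(\mu).\tag{14}$$
A minimizer satisfies this condition. Otherwise we could shrink its scales until $\mathbb E|T|=\frac12nL^{-2/3}$, which only decreases the determinant. Then (14) would give $2U\ge\frac12nL^{-2/3}-o(\mu)$, contradicting $U=O(\ell\mu)$.

Combining (1) and (14) now gives $Q_Y(\hat w)\le U+o(\mu)$ and $\sum_j\log(1+t_j)=O(n\ell^2/L)$.

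For the posterior variance, let $T_1=\{j:t_j>1\}$. Both $|T_1|$ and $\sum_{j\notin T_1}t_j$ are $O(n\ell^2/L)$. The vector $(t_j)_{j\notin T_1}$ is thus a convex combination of indicators of sets of that size. By Lemma 1(a), $\|\sum_{j\notin T_1}s_jx_jx_j^\top\|=O(\ell^2)$.

Now $\operatorname{tr}\Sigma$ is the least mean squared error for estimating $w$ under the fitted Gaussian model. Compare it with least squares on $T_1$, and use Lemma 1(c):
$$\operatorname{tr}\Sigma\le\sum_{j\notin T_1}s_j+\operatorname{tr}(X_{T_1}^\top X_{T_1})^{-1}\,\Big\|\gamma I+\sum_{j\notin T_1}s_jx_jx_j^\top\Big\|=O(\ell^5/L).\qquad∎$$

**Lemma 7 (Exchange).** *Whp, for every minimizer at temperature $\gamma$, there are a set $T$ with $|T|\le n$, a vector $a$ supported on $T$, and a number $\tilde\sigma=\sigma_T+o(1)$, such that $\|\hat w-a\|=o(1)$ and*
$$\frac{k_TL}n+\log\sigma_T+J\Big(\frac{\|a-w_T^\circ\|}{\tilde\sigma}\Big)\le\Phi^*+o(1).\tag{15}$$

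*Proof.* **Step 1: separating the large weights.** Let $T=\{j:|\hat w_j|\ge\tau\}$, and let $w'$ be the restriction of $\hat w$ to $T^c$. By Lemma 6 and concavity of $\varrho$, both $|T|$ and $\|w'\|_1/\tau$ are at most $\mathcal P(\hat w)/\kappa=O(n\ell/L)$.

So $w'/\tau$ is a convex combination of vectors in $\{-1,0,1\}^d$ with $O(n\ell/L)$ nonzero entries. Together with Lemma 1(a), this gives
$$\|w'\|=O(\ell^{-3/2}),\qquad \|Xw'\|=O(\sqrt n/\ell).$$
Also $\|Y-X\hat w\|^2=O(\ell\mu)$. Hence $\|Y-X_T\hat w_T\|=O(\sqrt n/\ell)$, and Lemma 1(c) gives $\|\hat w_T\|\le C\Lambda$.

Round the entries of $\hat w_T$ to multiples of $1/(L^2\sqrt n)$, obtaining $a$. This moves $X_T\hat w_T$ by $O(\sqrt{n\ell}/L^2)$.

For $x\ge0$, define
$$G_T(x)=\big\{r:\ \|r\|\le\sqrt{n/\ell},\ \ Q_r(w)\le x\text{ for some }w\text{ with }w_T=0,\ \|w\|\le1,\ \|w\|_0\le n\big\}.$$
By Lemma 2, $\|w'\|_0\le n$. Taking $w=w'$ shows that $Y-Xa\in G_T(x)$ for an integer $x\in[0,n]$ with
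$$x\le f-\kappa|T|+o(\mu).\tag{16}$$

**Step 2: this set has large volume.** Fix $\epsilon>0$, and consider a deterministic triple $(T,a,x)$. Condition on $X_{T^c}$ and $\xi_T$, which fixes $G_T(x)$. With $h=a-w_T^\circ$, the vector $Y-Xa$ has law $\mathcal N(\xi_T,\|h\|^2I)$.

Put $\tilde\sigma=\hat\sigma_T-\ell^{-1/2}$. By Lemma 1(e), we may restrict to $\tilde\sigma=\sigma_T+o(1)>0$, in which case $h=0$ cannot give $Y-Xa\in G_T(x)$. By (2), the density of $Y-Xa$ on $G_T(x)$ is at most
$$\Psi=(2\pi e\tilde\sigma^2)^{-n/2}e^{-nJ(\|h\|/\tilde\sigma)}.$$
Therefore
$$P\Big(Y-Xa\in G_T(x),\ \ \Psi\operatorname{vol}G_T(x)\le c^{-|T\setminus H|}e^{-\epsilon n}\Big)\le c^{-|T\setminus H|}e^{-\epsilon n}.$$

The sum of $c^{-|T\setminus H|}$ over $|T|=O(n\ell/L)$ is $e^{o(n)}$. For each $T$, there are at most $(C\Lambda L^2\sqrt{n/|T|})^{|T|}=e^{o(n)}$ choices of $a$, and $n+1$ choices of $x$. So whp the triple from Step 1 satisfies
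$$\operatorname{vol}G_\emptyset(x)\ge\operatorname{vol}G_T(x)\ge\Psi^{-1}c^{-|T\setminus H|}e^{-\epsilon n}.\tag{17}$$

**Step 3: exchanging the large weights.** Let $E$ be the event that the preceding estimates hold, but that for some minimizer the left side of (15) exceeds $\Phi^*+5\epsilon$. It suffices to show that $P(E)\to0$.

Append $\tilde d$ fresh null columns $\tilde X$. On $E$, apply Lemma 5 with $\xi=\xi_{T^*}$ and $G=G_\emptyset(x)$. By (17), we may take
$$A=\frac{(|T|-k_T)L}n+\epsilon+\log\frac{\hat\sigma_{T^*}}{\tilde\sigma}-J\Big(\frac{\|h\|}{\tilde\sigma}\Big)\le C\ell.$$
With conditional probability at least $\frac12\exp(-nc^{-1/3})$, we obtain $\tilde w$ such that $\xi_{T^*}-\tilde X\tilde w\in G_\emptyset(x)$.

Add together $w^\circ_{T^*}$, $\tilde w$, and the vector that witnesses this membership. The sum has bounded norm and at most $3n$ nonzero entries. By subadditivity, (12) and (16), its objective $Q_Y$ in the enlarged design is at most
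$$\kappa k^*+(A+2\epsilon)\mu+x+o(\mu)\le f+\mu\Big[\Phi^*-\frac{k_TL}n-\log\sigma_T-J\Big(\frac{\|h\|}{\tilde\sigma}\Big)+3\epsilon+o(1)\Big]\le f-\epsilon\mu.$$

Now delete $\tilde d$ null columns uniformly at random. The resulting data have the original law. Our vector survives with probability at least $(1-4\tilde d/d)^{3n}\ge\exp(-Cne^{-\sqrt L})$. By (13),
$$P(E)\cdot\tfrac12\exp\big(-nc^{-1/3}-Cne^{-\sqrt L}\big)\le P(V\le f-\epsilon\mu)\le2\exp(-n/\Lambda^5).$$
Since $\Lambda^5=o(e^{\sqrt L})$ and $n/\Lambda^5\to\infty$, we conclude that $P(E)\to0$. ∎

## Appendix F: Proofs of Main Results

*Proof of Theorem 1.* Part (b) is contained in Lemma 6, because $\ell\mu=o(n)$. That $\gamma=0$ in part (a) is Lemma 2.

*Upper bound in (a).* Let $\mathcal V$ be the orthogonal complement of the columns of $X_{T^*}$. It has dimension $n'=n-k^*$. The projection of $Y$ onto $\mathcal V$ has norm $(\sigma_{k^*}+o_P(1))\sqrt{n'}$.

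There are $(1-o(1))d$ null columns. Given $(X_{T^*},Y)$, their components in $\mathcal V$ and $\mathcal V^\perp$ form independent standard Gaussian matrices. Apply Lemma 4 in $\mathcal V$, and rescale to the norm of the projected labels. This gives weights, scales and a temperature whose total cost in $\mathcal V$ is at most
$$n'\Big[\log\sigma_{k^*}-\log\frac{ecL}\pi\Big]+o(n)=n\Big[\Phi^*-\log\frac{ecL}\pi\Big]+o(n).$$

Choose weights on $T^*$ to cancel the residual in $\mathcal V^\perp$. By the independence just noted, that residual has norm $O(\sqrt n)$ whp. Since $s_{\min}(X_{T^*})\ge\sqrt n/2$ whp, these weights have bounded norm. Giving them scales $s_j=L/n$ adds $O(n/L)$ to (1).

The diagonal block of $K$ on $\mathcal V$ is unchanged by these scales. Since $\operatorname{tr}K=O(n)$, the block on $\mathcal V^\perp$ has determinant at most $(Cn/k^*)^{k^*}=e^{o(n)}$. Fischer's determinant inequality now gives
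$$n^{-1}\min_{s,\gamma}\mathcal F\le\Phi^*-\log(ecL/\pi)+o_P(1).\tag{18}$$

*Lower bound in (a).* Let $B$ be the support of a minimizer. By (18) and the second term of the maximum in Lemma 3, $k_B=O(n/L)$. Thus $k_B\ell=o(n)$, and Lemma 1(e) gives $\hat\sigma_B=\sigma_B+o(1)$. The first term in Lemma 3 then yields
$$\frac{k_BL}n+\log\sigma_B+\frac12J\Big(\frac{\|h_B\|}{\hat\sigma_B}\Big)\le\frac{\mathcal F_B}n+\log\frac{ecL}\pi+o(1).\tag{19}$$
By Lemma 1(e), the left side is at least $\Phi(k_B)-o(1)\ge\Phi^*-o(1)$. ∎

*Proof of Theorem 2.* The claim about $\Sigma$ follows from Lemmas 2 and 6.

At fixed temperature, take $T,a,\tilde\sigma$ from Lemma 7. At the tuned temperature, take $T=B$, $a=\hat w$ and $\tilde\sigma=\hat\sigma_B$, and use (18) and (19). In both cases, with $\hat k=k_T$ and $h=a-w_T^\circ$,
$$\big[\Phi(\hat k)-\Phi^*\big]+\log\frac{\sigma_T}{\sigma_{\hat k}}+\frac12J\Big(\frac{\|h\|}{\tilde\sigma}\Big)\le o_P(1).$$
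The first and third terms are nonnegative, and the second is at least $-o(1)$ by Lemma 1(e). So all three tend to zero in probability. In particular, $\sigma_T$ and $\|h\|$ both equal $\sigma_{\hat k}+o_P(1)$. Since $\|\hat w-a\|=o_P(1)$,
$$R=\sigma_T^2+\|h\|^2+o_P(1)=2\sigma_{\hat k}^2+o_P(1).\qquad∎$$

*Proof of Corollary 1.* Take the pair $(s,\gamma)$ constructed for (18). It satisfies $\operatorname{tr}K=O(n)$, $Y^\top K^{-1}Y=O(n)$, $\gamma=O(1)$ and $\log(1/\gamma)=o(n)$.

Put $K_0=K-\gamma I$, $A=n^4/\gamma$ and $\vartheta=s/A$. Let $D=\operatorname{diag}(e^{-(K_0)_{ii}/(2A)})\preceq I$. The Gaussian kernel matrix plus $\gamma I$ equals $DMD$, where
$$M=A\mathbf 1\mathbf 1^\top+K_0+\sum_{p\ge2}\frac{K_0^{\circ p}}{p!\,A^{p-1}}+\gamma D^{-2},$$
and $K_0^{\circ p}$ is the entrywise power. The series is positive semidefinite, with trace $O(\gamma/n^2)$. Also $D^{-1}=I+O(\gamma/n^3)$. Therefore
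$$K\preceq M\preceq(1+1/n)K+A\mathbf 1\mathbf 1^\top.$$
It follows that
$$\log\det(DMD)\le\log\det K+1+\log(1+An/\gamma)=\log\det K+o(n),$$
and
$$Y^\top(DMD)^{-1}Y\le\|K^{-1/2}D^{-1}Y\|^2=Y^\top K^{-1}Y+o(n).$$
The bound (18) therefore holds for the Gaussian kernel as well. ∎

*Proof of Corollary 2.* In (a), $\log\sigma\le\Phi^*\le\Phi(\|w^\circ\|_0)=\log\sigma+o(1)$. Theorem 2 then gives $\sigma_{\hat k}\to\sigma$ in probability.

In (b), $n/k\asymp\log(d/k)$, so $L=(1+o(1))\log(d/k)$. Uniformly for $x\in\{0,1/k,\dots,1\}$,
$$\Phi(xk)=\frac{x}{2\alpha}\log\Big(1+\frac{\rho^2}{\sigma^2}\Big)+\frac12\log\big(\sigma^2+(1-x)\rho^2\big)+o(1).$$
The limit is strictly concave in $x$. Its unique minimizer on $[0,1]$ is $x=1$ if $\alpha>1$, and $x=0$ if $\alpha<1$. For $j>k$, we have $\sigma_j=\sigma$ and $\Phi(j)>\Phi(k)$. Theorem 2 gives both limits. ∎
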